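# An Elementary Derivation of the Bayes-Optimal Fair Classifier with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Cisse and Koyejo showed that, under fairness constraints on overlapping groups, a Bayes-optimal classifier can be obtained by mixing two weighted classifiers within each intersectional group. We give a short, self-contained proof. It maximizes one explicit ratio over loss matrices: the maximizer supplies the weights of both classifiers, and the maximum is the mixing probability. The only analytic tools are the extreme value theorem and bounded convergence. The proof needs no assumption on the class probabilities, applies to nonlinear metrics, and always produces nontrivial weights.

## 1 Introduction

A classifier that makes decisions about people is often required to treat several demographic groups alike. When the groups come from different attributes, such as age and gender, one person belongs to several of them and the requirements interact. The main theorem of Yang et al. (2020, Section 3) says that the best fair classifier still has a simple form. Within each intersection of the attributes, it tosses a coin and then applies one of two cost-sensitive rules.

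Their proof, like that of Wang et al. (2019) for general performance metrics, is geometric. One draws a chord of the set of attainable confusion matrices through the optimum and takes a supporting hyperplane at each end. This argument imports two results. The first is that the set is closed, so that the ends of the chord come from actual classifiers. Closedness does not follow from convexity, and is usually derived from weak compactness in a function space. The second is the supporting hyperplane theorem, which must be applied at the relative boundary for the weights to carry information.

Our aim is to *obtain the two classifiers directly, using neither result.* The contributions are as follows.

- **An elementary proof.** For any loss matrix, the loss of a given classifier lies between the best and the worst possible loss. We pick the matrix for which it lies proportionally closest to the best. The classifier then has the same confusion matrix as a mixture of a best rule and a worst rule for that matrix. Ties are resolved by repeating the same step.
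- **A stronger statement.** One weight matrix per intersection suffices, up to sign, and the mixing probability has a formula. The continuity assumption on the class probabilities and the linearity of the metrics are dropped. Compactness, and hence the existence of an optimum, comes out as a consequence.
- **Limits.** Two examples show that neither the mixing nor the freedom to break ties can be removed.

## 2 Problem Setup and Notation

We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $W_k$ for the $k$th column of a matrix $W$. All matrices are real and $K\times K$, where $K\ge2$ is the number of labels. The probability simplex on $[K]=\{1,\dots,K\}$ is $\Delta^K$. Complete proofs are in the appendix.

**Group notation.** An instance is a pair $x=(z,a)\in\mathcal X=\mathcal Z\times\mathcal A$, where the finite set $\mathcal A$ lists the combinations of sensitive attributes. The instances sharing a value of $a$ form an intersectional group, which we call the *cell* $a$. Cells of probability zero affect nothing and are discarded.

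**Probabilistic notation.** Let $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. A classifier is a measurable map $h:\mathcal X\to\Delta^K$. Its confusion matrix on a group $g$ of positive probability is
$$C^g[h]=\mathbb E\big[\eta(X)h(X)^\top\mid X\in g\big].$$
A loss matrix $V$ gives label $k$ the *score* $s_k(V,x)=\langle V_k,\eta(x)\rangle$, so that
$$\langle V,C^g[h]\rangle=\mathbb E\Big[\sum_k h_k(X)\,s_k(V,X)\ \Big|\ X\in g\Big].\tag{1}$$

**Fairness constraints.** Fairness is imposed on a family $\mathcal G_{\rm fair}$ of groups, which may overlap.

**Assumption 1.** Every $g\in\mathcal G_{\rm fair}$ is a nonempty union of cells.

**Performance and fairness metrics.** Given an error metric $\psi$ and a vector $\Phi$ of fairness violations, a classifier is *Bayes-optimal* if it solves
$$\min_h\ \psi\big(C^{\mathcal X}[h]\big)\quad\text{subject to}\quad \Phi\big(C^{\mathcal X}[h],\{C^g[h]\}_{g\in\mathcal G_{\rm fair}}\big)\le 0.\tag{2}$$
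Two classifiers are *equivalent* if they have the same confusion matrix on every cell.

## 3 Bayes-Optimal Classifiers

The building blocks are the weighted classifiers of Narasimhan et al. (2015).

**Definition 1.** A classifier $h$ is *$W$-weighted* on a cell if, for all $x$ in that cell, $h_k(x)>0$ implies $k\in\arg\min_j s_j(W,x)$. The matrix $W$ is *trivial* on the cell if its $K$ scores are almost surely all equal there.

Yang et al. (2020) assume that $\psi$ and $\Phi$ are linear, that Assumption 1 holds, that $\eta(X)$ has a density on the simplex, and that (2) has a solution. They obtain a solution of the form
$$h^*(x)=\beta_a h_1(x)+(1-\beta_a)h_2(x),\qquad x=(z,a),\tag{3}$$
where $\beta_a\in(0,1)$ and $h_i$ is $W_{i,a}$-weighted on each cell $a$.

Every classifier is $0$-weighted, so this conclusion has content only when the weights are nontrivial. We prove it with that requirement included.

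**Theorem 1.** *Let Assumption 1 hold, and let the distribution be arbitrary.*

1. *Every classifier is equivalent to one of the form (3), with $\beta_a\in[\frac12,1)$, nontrivial weights, and $W_{2,a}=\pm W_{1,a}$.*
2. *If (2) has a solution, then it has a solution of this form.*
3. *If $\psi$ and $\Phi$ are continuous, for example linear, and some classifier satisfies the constraints, then (2) has a solution.*

The weights and the mixing probability come from a single finite-dimensional problem. For a classifier $h$ and a cell $a$, it is
$$\max_{V\text{ nontrivial}}\ \frac{(\text{worst loss under }V)-\langle V,C^a[h]\rangle}{(\text{worst loss under }V)-(\text{best loss under }V)}.$$
If the maximum is $\beta$ and is attained at $W$, we follow a rule minimizing the $W$-score with probability $\beta$, and a rule maximizing it otherwise. When $\beta=1$, the first rule is simply listed twice in (3).

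**Remark.** Suppose $K=2$ and $\eta(X)$ has a density. Nontrivial weights then give ties with probability zero. In each cell, $h^*$ is therefore a single threshold rule whose output is flipped with a fixed probability, possibly zero.

### 3.1 Mixing and tie-breaking are both necessary

Definition 1 lets a classifier break ties in any way. One might hope to use only one weighted classifier, or to break ties by a fixed order on the labels. Neither is possible, even under the original assumptions.

**Proposition 2.** *For each of the following properties, there is a solvable instance of (2) that has it, with linear metrics and $\eta(X)$ uniform on the simplex.*

1. *No solution is a single weighted classifier with nontrivial weights.*
2. *No solution is a finite mixture of weighted classifiers that break ties by fixed orders on the labels.*

### 3.2 Additional Related Work

The reduction from overlapping groups to cells is due to Yang et al. (2020), and we keep it. Wang et al. (2019) obtain a mixture of two weighted classifiers from the convexity and compactness of the confusion set. Narasimhan et al. (2022) use compactness and the Krein–Milman theorem to obtain mixtures of a larger number of deterministic classifiers.

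A second approach is Lagrangian duality. Xian and Zhao (2024) use it under an assumption that the best label is almost surely unique, and Zhang et al. (2026) use it under strict feasibility. Duality expresses the weights through the multipliers of the constraints. It does not yield Theorem 1, because those weights can be trivial, as they must be in part 1 of Proposition 2.

The ideas behind our argument are classical in convex geometry. Every point of a convex body lies on a chord whose ends have parallel supporting hyperplanes (Hammer, 1954), and our ratio is a form of Minkowski's measure of symmetry (see Grünbaum, 1963). Removing one point and passing to a face is the constructive proof of Carathéodory's theorem (see Grötschel et al., 1988). Induction on dimension and successive tie-breaking appear in closedness proofs for ranges of vector integrals (Halmos, 1948; Blackwell, 1951; Olech, 1966). We invoke none of these results. Our contribution is to combine the ideas at the level of expected scores, where one induction gives the weights, the mixture and closedness together.

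## 4 Conclusion

The form of the Bayes-optimal classifier for overlapping groups follows from maximizing one ratio in each cell. The representation holds for every classifier up to equivalence, so the metrics play no part in deriving it. We have treated only the population problem, and have not studied how to estimate the maximizing matrix from samples.

# Appendix

## A Bayes optimal

Fix a cell $a$. Expectations and "almost surely" are conditional on this cell. We write $C[h]$ for $C^a[h]$ and omit the argument $x$.

**Best and worst losses.** A *menu* $S$ assigns to each instance, measurably, a nonempty set of allowed labels. A classifier *follows* $S$ if it uses only allowed labels. A matrix $W$ defines the submenu $S_W=\arg\min_{k\in S}s_k(W)$. Put
$$m_S(V)=\mathbb E\min_{k\in S}s_k(V),\qquad M_S(V)=\mathbb E\max_{k\in S}s_k(V).$$
Both are Lipschitz in $V$, because $\eta\in\Delta^K$. Say that a matrix $C$ *fits* $S$ if
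$$m_S(V)\le\langle V,C\rangle\le M_S(V)\quad\text{for all }V.$$
It is enough to check the lower bounds, since $M_S(V)=-m_S(-V)$. By (1), if $h$ follows $S$ then $C[h]$ fits $S$.

Let $N_S$ be the linear space of matrices that almost surely give all allowed labels the same score. Thus $V\in N_S$ exactly when $m_S(V)=M_S(V)$.

**Lemma 3.** *If $C$ fits $S$, then $C=C[h]$ for some $h$ following $S$. If $N_S$ is a proper subspace, one can take*
$$h=\beta h_1+(1-\beta)h_2,$$
*where $\beta\in[\frac12,1]$, $h_1$ follows $S_W$ and $h_2$ follows $S_{-W}$, for some $W\notin N_S$.*

*Proof.* We use induction on the codimension of $N_S$. If it is zero, take any $h$ following $S$. Then $\langle V,C\rangle=m_S(V)=\langle V,C[h]\rangle$ for all $V$, so $C=C[h]$. Now let the codimension be positive.

**Choosing the weights.** For $V\notin N_S$, define
$$\rho(V)=\frac{M_S(V)-\langle V,C\rangle}{M_S(V)-m_S(V)}\in[0,1].$$
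Adding $V_0\in N_S$ to $V$ shifts each of $m_S(V)$, $\langle V,C\rangle$ and $M_S(V)$ by $m_S(V_0)$, so it leaves $\rho$ unchanged. So does positive scaling. Hence $\rho$ takes all its values on the unit sphere of $N_S^\perp$, where it is continuous, and it attains its maximum $\beta$ at some $W$. Since $\rho(V)+\rho(-V)=1$, we have $\beta\ge\frac12$. Rearranging $\rho(V)\le\beta$ gives
$$\langle V,C\rangle\ge\beta\,m_S(V)+(1-\beta)M_S(V),\quad\text{with equality at }V=W.\tag{4}$$
This also holds for $V\in N_S$, where the three quantities coincide.

**Removing the worst rule.** Let $h_2$ predict the smallest label in $S_{-W}$, and define $C_1$ by
$$C=\beta C_1+(1-\beta)C[h_2].$$
By (1), $\langle V,C[h_2]\rangle\le M_S(V)$ for all $V$, with equality at $W$. Substituting in (4) gives
$$\langle V,C_1\rangle\ge m_S(V)\quad\text{for all }V,\text{ with equality at }V=W.\tag{5}$$

**The remainder is a best rule.** Apply (5) to $V+tW$ and to $W$, with $t>0$:
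$$\langle V,C_1\rangle\ \ge\ m_S(V+tW)-t\,m_S(W)\ =\ \mathbb E\min_{k\in S}\Big[s_k(V)+t\big(s_k(W)-\min_{j\in S}s_j(W)\big)\Big].$$
The coefficient of $t$ is zero for $k\in S_W$ and positive for the other allowed labels. The integrand is therefore bounded in absolute value by $\max_{i,j}|V_{ij}|$, and tends to $\min_{k\in S_W}s_k(V)$ as $t\to\infty$. Bounded convergence gives $\langle V,C_1\rangle\ge m_{S_W}(V)$, so $C_1$ fits $S_W$.

The space $N_{S_W}$ contains both $N_S$ and $W$, so it has smaller codimension. By induction, $C_1=C[h_1]$ for some $h_1$ following $S_W$. Then $h=\beta h_1+(1-\beta)h_2$ follows $S$ and has $C[h]=C$. $\square$

**Proof of Theorem 1.**

*Part 1.* Let $h$ be a classifier. In each cell, apply Lemma 3 to $C^a[h]$ and the full menu $S\equiv[K]$. Here $N_S$ is the space of trivial matrices. It is proper, since it omits the matrix with one column of ones and zeros elsewhere. Following $S_{\pm W}$ means being $(\pm W)$-weighted.

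If $\beta<1$, set $\beta_a=\beta$, $W_{1,a}=W$ and $W_{2,a}=-W$. If $\beta=1$, replace $h_2$ by $h_1$, and set $\beta_a=\frac12$ and $W_{1,a}=W_{2,a}=W$. The cells are disjoint, so these choices define a classifier of the form (3) that is equivalent to $h$.

*Part 2.* If $g$ is a union of cells, then
$$C^g[h]=\sum_{a}\mathbb P(a\mid g)\,C^a[h].\tag{6}$$
This applies to $\mathcal X$ and, by Assumption 1, to every $g\in\mathcal G_{\rm fair}$. Equivalent classifiers thus have the same error and the same fairness violations. Apply part 1 to a solution of (2).

*Part 3.* By Lemma 3, the attainable confusion matrices of a cell are exactly those that fit the full menu. They form an intersection of closed half-spaces contained in $[0,1]^{K\times K}$, hence a compact set. Classifiers can be chosen separately on each cell. By (6), problem (2) therefore minimizes a continuous function over a nonempty closed subset of the product of these compact sets, and the minimum is attained. $\square$

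## B Mixing and tie-breaking

**Proof of Proposition 2.** Both examples have one cell, $X$ uniform on $\Delta^K$, $\eta(x)=x$, and the 0–1 error as objective. The entries of a confusion matrix sum to one, so affine constraints on it can be written as linear ones.

*Part 1.* Take $K=2$ and $u\equiv(\frac12,\frac12)$. Impose $C[h]=C[u]$ by two inequalities per entry. If a feasible $h$ is $W$-weighted, then (1) gives
$$\mathbb E\min\{s_1(W),s_2(W)\}=\tfrac12\,\mathbb E\big[s_1(W)+s_2(W)\big].$$
Hence $s_1(W)=s_2(W)$ almost surely, and $W$ is trivial.

*Part 2.* Take $K=3$, and let $U$ have columns $U_1=U_2=0$ and $U_3=(\frac12,\frac12,-\frac12)^\top$. Impose
$$\langle U,C[h]\rangle=\mathbb E\big[h_3\cdot(\tfrac12-\eta_3)\big]\le\mathbb E\min\{0,\tfrac12-\eta_3\}.$$
This holds exactly when $h_3$ is almost surely the indicator of $\{\eta_3>\frac12\}$. The optimum predicts label 3 on that set and the likelier of labels 1 and 2 elsewhere. It is deterministic and almost surely unique, so every component of positive weight in an optimal mixture equals it almost surely.

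Suppose such a component is $W$-weighted. By continuity, two labels have equal scores along the common edge of their regions. Scores are affine on the simplex, so they agree on the whole line containing that edge. Thus $s_1=s_3$ and $s_2=s_3$ on the line $\eta_3=\frac12$, while $s_1=s_2$ on the line $\eta_1=\eta_2$.

The affine function $s_1-s_2$ vanishes on two distinct lines, and hence everywhere. Labels 1 and 2 are always tied, so a fixed order would never select one of them. But the optimum predicts each with positive probability. $\square$
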